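# A SHORT PROOF OF POTENTIAL REDUCTION FOR THE HOMOGENEOUS MONOTONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Mehrotra proved that, under a scaled Lipschitz condition, one damped Newton step reduces a modified potential function for the homogeneous monotone complementarity problem by a fixed amount. We give a short, self-contained proof. The nonlinear remainder of the step affects only the barrier term of the potential function, and a single 1-norm estimate controls it there. The proof gives a larger decrease under weaker hypotheses. In particular, the step parameter is restricted only through the scaled Lipschitz constant, with no further dependence on the dimension. Under the safeguards of their algorithm, we also derive their iteration bound and their theorem that every limit point is a maximal complementary solution.

**Key words.** monotone complementarity problems, homogeneous algorithms, potential reduction, scaled Lipschitz condition, interior point methods

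**AMS subject classifications.** 90C25, 90C33, 90C51

## 1. Introduction.

The monotone complementarity problem (MCP) asks for $x,s\in\mathbb R^n$ such that

$$s=f(x),\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{1.1}$$

Throughout, $f:\mathbb R^n_+\to\mathbb R^n$ is continuous, differentiable on the positive orthant, and monotone, meaning that $(x'-x)^T(f(x')-f(x))\ge0$ for all $x,x'\ge0$. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $e$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm. The mapping $f$ satisfies the *scaled Lipschitz condition* (SLC), with an increasing function $\nu_f:(0,1)\to(1,\infty)$, if

$$\|X(f(x+h)-f(x)-\nabla f(x)h)\|_1\le\nu_f(\beta)\,h^T\nabla f(x)h \tag{1.2}$$

for all $x>0$ and all $h$ with $\|X^{-1}h\|_\infty\le\beta<1$. Conditions of this kind go back to Zhu [13].

Primal-dual potential functions originate with Tanabe [11] and Todd and Ye [12]. Kojima, Mizuno and Yoshise [8] analyzed a potential reduction method for affine $f$, of which Gordon [3] gives a self-contained account. Potra and Ye [10] treated mappings that satisfy SLC, given a strictly feasible starting point. Andersen and Ye [1] dispensed with such a point by embedding MCP in a homogeneous problem, with a mapping $F$ in dimension $\bar n=n+1$, which they solved by path following.

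Building on [2, 9], Huang and Mehrotra [5] equipped the homogeneous problem with a potential function $\Phi_\rho$, $\rho\ge\bar n+\sqrt{\bar n}$, that includes the residual. Their main theorem [5, Theorem 3.9] concerns a Newton step whose length is set by a parameter $\beta\in(0,0.303)$. With $\xi=\nu_F(\beta)/4$, it states that if

$$\xi\beta\le\frac{\sqrt3}{4(\sqrt3+2\rho/\sqrt{\bar n})}\qquad\text{and}\qquad\beta\sqrt\xi\,(1+\xi\beta)\le\frac{\sqrt3}{2(\sqrt3+2\rho/\sqrt{\bar n})^{1/2}}, \tag{1.3}$$

then the new iterate is positive and $\Phi_\rho$ decreases by at least $0.278\beta/(1-\beta)$. Their proof, the only one known to us, follows [8, 10]. It moves the nonlinear remainder into the right-hand side of the Newton equations and carries it through separate first-order and second-order estimates. It uses nine auxiliary statements, six of them quoted, and ends with a numerical verification.

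We estimate the linear part of the step first and add the remainder afterwards. This is possible because the gap and the residual contract by a factor that does not involve the remainder. The remainder then appears only in the barrier term, where its effect is controlled by its 1-norm, the norm that (1.2) supplies. The two main estimates of [5], Lemmas 3.6 and 3.7 there, are no longer needed. What remains is two short lemmas and one computation. The result, Theorem 3.2, replaces (1.3) by the weaker condition $\xi\beta\le0.1$ and improves the decrease to $0.49\beta$.

The ingredients are known, and we prove each one that we use. Lemma 2.1 and formula (2.4) are due to Andersen and Ye [1]. The constant $\sqrt3/2$ in Lemma 3.1, with its proof by orthogonal splitting, comes from [8]; see also [3], whose relative coordinates we adopt. Our bound on the remainder is the 1-norm form of [10, Lemma 3.2], as quoted in [5], and the estimate for the logarithm is Karmarkar's [7]. The argument for maximal complementarity follows Güler and Ye [4] and [5, 10]. Our contribution is the shorter route through these facts and the wider range of $\beta$ that it gives.

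Section 2 describes the homogeneous model and its Newton step. Section 3.1 proves the main theorem, and Section 3.2 derives the convergence theorems. Section 4 concludes. The appendix verifies that $F$ inherits SLC from $f$.

## 2. The homogeneous model and its Newton step.

From now on $x,s\in\mathbb R^{\bar n}$. Write a positive vector as $x=\tau(y;1)$, with $y\in\mathbb R^n$ and $\tau>0$, and define

$$F(x):=\tau\begin{pmatrix}f(y)\\-y^Tf(y)\end{pmatrix},\qquad\text{so that}\qquad x^TF(x)=0. \tag{2.1}$$

For a second positive vector $x'=\tau'(y';1)$, substitution gives

$$(x'-x)^T(F(x')-F(x))=-x^TF(x')-(x')^TF(x)=\tau\tau'(y'-y)^T(f(y')-f(y))\ge0. \tag{2.2}$$

Thus $F$ is monotone. Differentiation of (2.1) and monotonicity give, respectively,

$$x^T\nabla F(x)=-F(x)^T\qquad\text{and}\qquad h^T\nabla F(x)h\ge0\quad\text{for all }h. \tag{2.3}$$

If $f$ satisfies SLC, then so does $F$ for $\beta<1/3$ (see [1] or the appendix), with

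$$\nu_F(\beta)=\frac1{1-\beta}\left(1+\frac{2\nu_f(2\beta/(1-\beta))}{1-\beta}\right). \tag{2.4}$$

For $(x,s)>0$, let $r:=s-F(x)$ and $\mu:=x^Ts/\bar n$. By (2.1), the gap satisfies $x^Ts=x^Tr$. Since $F$ is undefined at $\tau=0$, solutions are understood asymptotically, as in [1]. A *complementary solution* of the homogeneous problem (HMCP) is a limit $(x^*,s^*)$ of positive pairs whose residuals tend to zero. It necessarily satisfies $(x^*)^Ts^*=0$. It is *maximal* if no complementary solution has more positive components.

Given $\gamma\in(0,1)$ and $\eta:=1-\gamma$, the search direction solves

$$d_s-\nabla F(x)d_x=-\eta r, \tag{2.5}$$

$$Xd_s+Sd_x=\gamma\mu e-Xs. \tag{2.6}$$

The solution exists and is unique because $X^{-1}S+\nabla F(x)$ is positive definite. For a step size $\alpha$ such that $x^+:=x+\alpha d_x>0$, put

$$s^+:=s+\alpha d_s+E,\qquad\text{where}\quad E:=F(x^+)-F(x)-\alpha\nabla F(x)d_x. \tag{2.7}$$

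We call $E$ the *remainder*, and write $r^+:=s^+-F(x^+)$.

**Lemma 2.1.** *We have $d_x^Td_s=d_x^T\nabla F(x)d_x\ge0$. If $x^+>0$, then*

$$r^+=(1-\alpha\eta)r\qquad\text{and}\qquad(x^+)^Ts^+=(1-\alpha\eta)x^Ts.$$

*Proof.* Multiply (2.5) by $x^T$, using (2.3), and multiply (2.6) by $e^T$:

$$x^Td_s+F(x)^Td_x=-\eta x^Ts=x^Td_s+s^Td_x.$$

Hence $r^Td_x=0$, and multiplying (2.5) by $d_x^T$ gives the first claim. Substituting (2.5) in (2.7) gives $r^+=(1-\alpha\eta)r$. Finally, $(x^+)^Ts^+=(x^+)^Tr^+=(1-\alpha\eta)(x+\alpha d_x)^Tr=(1-\alpha\eta)x^Ts$. □

## 3. Analysis of the potential reduction algorithm.

Fix $\theta>0$ and $\rho\ge\bar n+\sqrt{\bar n}$. The potential function of [5] is

$$\Phi_\rho(x,s):=\frac\rho2\log\left\{(x^Ts)^2+\theta\|r\|^2\right\}-\sum_{j=1}^{\bar n}\log x_js_j. \tag{3.1}$$

The *theoretical step* of [5] is (2.5)–(2.7) with

$$\gamma=\frac{\bar n}\rho,\qquad\alpha=\beta\,\frac{\min_j\sqrt{x_js_j}}{\|(XS)^{-1/2}(\gamma\mu e-Xs)\|}.$$

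It is convenient to normalize the products $x_js_j$. Let

$$t_j:=\frac{x_js_j}\mu,\qquad m:=\min_jt_j,\qquad g_j:=1-\frac{t_j}\gamma,\qquad\sigma:=\Big(m\sum_j\frac{g_j^2}{t_j}\Big)^{1/2}. \tag{3.2}$$

Then $\sum_jt_j=\bar n$, so $m\le1$ and $e^Tg=\bar n-\rho=-\rho\eta$. The right-hand side of (2.6) is $\gamma\mu g$, and the step size is $\alpha=\beta m/(\gamma\sigma)$.

### 3.1. Decrease of the potential function in a theoretical step.

**Lemma 3.1.** *We have $\sigma\ge\sqrt3/2$ and $\alpha\eta\le\beta\sqrt{m/\bar n}$.*

*Proof.* Write $g_j=(1-t_j)-(\eta/\gamma)t_j$ and expand the squares. The cross terms cancel because $\sum_j(1-t_j)=0$. Since $\bar n(\eta/\gamma)^2=(\rho-\bar n)^2/\bar n\ge1$,

$$\sigma^2=m\sum_j\frac{(1-t_j)^2}{t_j}+m\bar n\Big(\frac\eta\gamma\Big)^2\ge(1-m)^2+m\ge\frac34.$$

The same identity gives $\sigma\ge(\eta/\gamma)\sqrt{m\bar n}$, which is the second claim. □

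We can now prove the main theorem.

**Theorem 3.2.** *Let $(x,s)>0$, $\rho\ge\bar n+\sqrt{\bar n}$ and $0<\beta\le0.303$. Suppose that $F$ satisfies (1.2) with constant $\nu_F(\beta)$, and that $\xi:=\nu_F(\beta)/4$ satisfies $\xi\beta\le0.1$. Then the theoretical step gives $(x^+,s^+)>0$, and*

$$\Phi_\rho(x^+,s^+)-\Phi_\rho(x,s)\le-0.49\beta.$$

*Proof.* Let $u:=\alpha X^{-1}d_x$ and $v:=\alpha S^{-1}d_s$. Equation (2.6) reads $t_j(u_j+v_j)=\alpha\gamma g_j=(\beta m/\sigma)g_j$. By (3.2), therefore,

$$\sum_j\frac{t_j}m(u_j+v_j)^2=\beta^2\qquad\text{and}\qquad\beta\sigma=g^T(u+v)=e^T(u+v)+\alpha\rho\eta. \tag{3.3}$$

By Lemma 2.1,

$$q:=\sum_j\frac{t_j}mu_jv_j=\frac{\alpha^2d_x^T\nabla F(x)d_x}{m\mu}\ge0.$$

Since $t_j/m\ge1$ and $4u_jv_j\le(u_j+v_j)^2$, the first identity in (3.3) gives $\|u\|^2+\|v\|^2\le\beta^2$ and $q\le\beta^2/4$. In particular, $x^+>0$ and SLC applies to $h=\alpha d_x$. Hence $w:=S^{-1}E$ satisfies

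$$\|w\|\le\|w\|_1\le\frac{\|XE\|_1}{m\mu}\le\nu_F(\beta)\,q\le\xi\beta^2\le0.1\beta. \tag{3.4}$$

The relative changes of the $2\bar n$ coordinates of $(x,s)$ form the vector $a:=(u;\,v+w)$, and $\|a\|\le1.1\beta\le1/3$. Thus $(x^+,s^+)>0$, and the series for the logarithm gives

$$-\log(1+a_i)\le-a_i+\frac{a_i^2}{2(1-|a_i|)}\le-a_i+\frac34a_i^2.$$

By Lemma 2.1, the gap and the residual are both multiplied by $1-\alpha\eta$, which is positive. Consequently,

$$\begin{aligned}
\Phi_\rho(x^+,s^+)-\Phi_\rho(x,s)&=\rho\log(1-\alpha\eta)-\sum_{i=1}^{2\bar n}\log(1+a_i)\\
&\le-\alpha\rho\eta-e^T(u+v)-e^Tw+\tfrac34\|a\|^2\\
&\le-\beta\sigma+\|w\|_1+\tfrac14\|a\|&&\text{(by (3.3) and }\|a\|\le\tfrac13)\\
&\le(-0.866+0.1+0.275)\beta&&\text{(by Lemma 3.1 and (3.4))}\\
&\le-0.49\beta.
\end{aligned}$$

□

*Remark.* Theorem 3.2 contains [5, Theorem 3.9]. Indeed, $\rho/\sqrt{\bar n}\ge2$, so the first condition in (1.3) implies $\xi\beta\le\sqrt3/(4(\sqrt3+4))<0.076$. The second condition is not needed. For the conclusion, $0.278/(1-\beta)<0.4$ when $\beta\le0.303$.

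### 3.2. Convergence of the safeguarded algorithm.

The algorithm of [5] may replace the theoretical step by any trial point that passes certain tests. Absolute values and inequalities between vectors are taken componentwise.

> **Algorithm 1.** Choose $(x^0,s^0)>0$ and constants $\zeta<0$, $\iota>0$ and $0<c\le1\le C$. Put $b:=C|r^0|/((x^0)^Ts^0)$.
>
> At the current iterate $(x,s)$, let $(x^+,s^+)$ be the result of the theoretical step. A trial point $(\tilde x,\tilde s)>0$, with residual $\tilde r$, may be taken as the next iterate if
>
> (i) $\Phi_\rho(\tilde x,\tilde s)-\Phi_\rho(x,s)\le\zeta$;
>
> (ii) $\Phi_{\bar n}(x,s)\le\iota\bar n\log\bar n$, where $\Phi_{\bar n}$ is (3.1) with $\bar n$ in place of $\rho$;
>
> (iii) $|\tilde r|\le(\tilde x^T\tilde s)\,b$ and $\tilde x^T\tilde s\ge c\,(x^+)^Ts^+$.
>
> If no trial point is taken, the next iterate is $(x^+,s^+)$.

Test (iii) keeps one side of each of the two-sided bounds in [5, Assumption 3.1], so every run of the algorithm in [5] is covered. In this subsection, $F$, $\rho$ and a fixed $\beta$ satisfy the hypotheses of Theorem 3.2, and $(x^k,s^k)$ is generated by Algorithm 1.

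Every iteration reduces $\Phi_\rho$ by at least $\Delta:=\min\{-\zeta,0.49\beta\}$. By Lemma 2.1, test (iii) and induction, every iterate satisfies

$$|r|\le(x^Ts)\,b. \tag{3.5}$$

Both convergence theorems follow by considering

$$\Psi:=\Phi_\rho-(\rho-\bar n)\log x^Ts=\sum_j\log\frac{\bar n}{t_j}+\frac\rho2\log\Big(1+\frac{\theta\|r\|^2}{(x^Ts)^2}\Big). \tag{3.6}$$

By (3.5), the last term lies between $0$ and $K:=(\rho/2)\log(1+\theta\|b\|^2)$.

**Theorem 3.3** (cf. [5, Theorem 3.10]). *Let $\epsilon>0$. Under the hypotheses of Theorem 3.2, the iterates of Algorithm 1 satisfy $(x^k)^Ts^k\le\epsilon$ and $|r^k|\le\epsilon b$ whenever*

$$k\ge\frac{\Phi_\rho(x^0,s^0)-\bar n\log\bar n+(\rho-\bar n)\log(1/\epsilon)}\Delta.$$

*Proof.* The arithmetic-geometric mean inequality gives $\prod_jt_j\le1$, so $\Psi\ge\bar n\log\bar n$. Hence

$$(\rho-\bar n)\log(x^k)^Ts^k\le\Phi_\rho(x^0,s^0)-k\Delta-\bar n\log\bar n.$$

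This bounds the gap, and (3.5) bounds the residual. □

**Lemma 3.4.** *Under the hypotheses of Theorem 3.2, for each run of Algorithm 1 there is $m_*>0$ such that $m\ge m_*$ at every iterate.*

*Proof.* Each term $\log(\bar n/t_j)$ is nonnegative, and their sum is at most $\Phi_{\bar n}$. Therefore

$$\log(\bar n/m)\le\Psi\le K+\min\{\bar n\log(\bar n/m),\ \Phi_{\bar n}\}, \tag{3.7}$$

and it suffices to bound $\Psi$ from above.

A step that multiplies the gap by $\lambda$ raises $\Psi$ by at most $-\Delta-(\rho-\bar n)\log\lambda$. By Lemmas 2.1 and 3.1, a theoretical step has $\lambda\ge1-\beta\sqrt m$. So there is a constant $m_0>0$ such that no theoretical step from a point with $m\le m_0$ increases $\Psi$. Moreover, by test (iii), every step has $\lambda\ge c(1-\beta)$, and so raises $\Psi$ by at most $B:=-(\rho-\bar n)\log(c(1-\beta))$.

Let $T:=K+\max\{\bar n\log(\bar n/m_0),\ \iota\bar n\log\bar n\}$. If $\Psi>T$, then (3.7) shows that $m<m_0$ and that test (ii) fails. The next step is then theoretical and does not increase $\Psi$. By induction, $\Psi\le\max\{\Psi(x^0,s^0),\,T+B\}$ at every iterate. □

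**Theorem 3.5** (cf. [5, Theorem 3.14]). *Under the hypotheses of Theorem 3.2, every limit point of the iterates of Algorithm 1 is a maximal complementary solution of HMCP.*

*Proof.* Theorem 3.3 gives $r^k\to0$, so every limit point is a complementary solution. Let $(x^*,s^*)$ be any complementary solution and $(x,s)$ any iterate. In (2.2), let $x'$ run through a sequence with $x'\to x^*$ and $F(x')\to s^*$. This gives $x^Ts^*+(x^*)^T(s-r)\le0$. Put $L:=\bar n\,b^Tx^*/m_*$. By (3.5) and Lemma 3.4, for every $j$,

$$x^Ts^*+s^Tx^*\le r^Tx^*\le(b^Tx^*)\,x^Ts\le Lx_js_j.$$

All products in the sum on the left are nonnegative, so $x_j^*\le Lx_j$ and $s_j^*\le Ls_j$. These inequalities pass to limit points. Hence each positive component of $(x^*,s^*)$ is positive in every limit point. □

*Remark.* Like its counterpart in [5], Theorem 3.5 describes limit points without establishing their existence for arbitrary trial points. They do exist if only theoretical steps are taken. In that case $r=\lambda r^0$ and $x^Ts=\lambda(x^0)^Ts^0$ for some $\lambda\in(0,1]$. Then (2.2) with $x'=x^0$ gives

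$$x^Ts^0+s^Tx^0\le x^Tr^0+r^Tx^0=(1+\lambda)(x^0)^Ts^0,$$

so the iterates are bounded.

## 4. Concluding remarks.

The shorter proof also improves the iteration estimate. The first condition in (1.3) forces $\xi\beta\le\sqrt3/(8\sqrt{\bar n})$, so the decrease guaranteed in [5] shrinks with the dimension even when $\nu_F$ is fixed. Theorem 3.2 permits

$$\beta=\min\{1/4,\ 0.4/\nu_F(1/4)\}$$

for every $\bar n$ and every $\rho\ge\bar n+\sqrt{\bar n}$.

For example, take this $\beta$, let $\rho=\bar n+\sqrt{\bar n}$ and $x^0=s^0=e$, and use only theoretical steps. The last term of (3.6) is then constant, and the sum in (3.6) is smallest at the starting point. Hence

$$\sqrt{\bar n}\,\log\frac{(x^k)^Ts^k}{\bar n}\le-0.49\beta k.$$

For $0<\epsilon<1$, the gap falls to $\epsilon$ within $O(\nu_F(1/4)\sqrt{\bar n}\log(\bar n/\epsilon))$ iterations, and the residual falls in the same proportion. For fixed $\nu_F$, this saves a factor of order $\sqrt n$ over the bound available under (1.3). It matches the $\sqrt n$ dependence of the path following method in [1], and of the methods for affine monotone mappings in [6, 8].

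## Appendix A. The scaled Lipschitz constant of $F$.

Formula (2.4) is quoted from [1] in [5]. It serves only to turn a hypothesis on $f$ into one on $F$, and we prove it for completeness.

Let $x=\tau(y;1)>0$ and $x'=x+h=\tau'(y';1)$, where $\|X^{-1}h\|_\infty\le\beta<1/3$. Put $\delta:=y'-y$ and $\nu:=\nu_f(2\beta/(1-\beta))$. Since $y'_j/y_j=(x'_j/x_j)/(\tau'/\tau)$, we have $|\delta_j|/y_j\le2\beta/(1-\beta)<1$. With $J:=\nabla f(y)$,

$$\nabla F(x)=\begin{pmatrix}J&f(y)-Jy\\-f(y)^T-y^TJ&y^TJy\end{pmatrix}.$$

Let $Q:=h^T\nabla F(x)h$ and $E:=F(x')-F(x)-\nabla F(x)h$. Substitution gives

$$Q=(\tau')^2\delta^TJ\delta\qquad\text{and}\qquad(E_1,\dots,E_n)^T=\tau'\big(f(y')-f(y)-J\delta\big).$$

Hence SLC for $f$ yields

$$A:=\sum_{j=1}^nx_j|E_j|\le\tau\tau'\nu\,\delta^TJ\delta\le\frac{\nu Q}{1-\beta}.$$

By (2.1) and (2.3), $(x')^TE=-Q$, and so $\tau'|E_{\bar n}|\le Q+(1+\beta)A$. Therefore

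$$\|XE\|_1=A+\tau|E_{\bar n}|\le\frac{Q+2A}{1-\beta}\le\frac1{1-\beta}\Big(1+\frac{2\nu}{1-\beta}\Big)Q,$$

which is (2.4). □
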